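# Hölder continuity of time optimal controls for quantum spin systems with Pauli controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study driftless quantum spin systems whose admissible Hamiltonians fill an ellipsoid, centred at the origin, in the span of an arbitrary set of Pauli strings. We prove that every time optimal control, singular or not, is Hölder continuous. We also determine the first order behaviour of the minimum time function, in the metric defined by the system, at every point other than the target. It follows that the Hamilton–Jacobi–Bellman (HJB) equation holds pointwise in the interior of every optimal trajectory, and that the optimal trajectories are exactly the solutions of its feedback law. The number of qubits and the coupling graph are arbitrary. The Hölder exponent depends on the system, and the proof does not give its value.

## 1. Introduction

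The least time needed to generate a unitary from a restricted set of Hamiltonians is a basic quantity in quantum control, and a continuous measure of circuit complexity [2]. Variational methods look for the optimal control among the smooth solutions of a geodesic equation [3]. Dynamic programming instead computes the value function and reads the control from its gradient.

Sridharan and James [1] developed the second approach for spin systems. They observed that the value function need not be differentiable, treated it as a viscosity solution, and obtained controls from a discretized verification theorem. This leaves two questions. Does the gradient exist along the optimal trajectories, where the feedback needs it? Are the optimal controls even continuous?

For a Euclidean bound on the control, the second question is the regularity problem of sub-Riemannian geometry [4]. Its difficulty lies in the singular (abnormal) minimizers, which need not be smooth [5]. In general, minimizers have no corners [6,7] and admit tangent lines [8], and for analytic data they are analytic on an open dense set of times [9].

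Continuity of the control is known in step two [4], in Carnot groups of step three [10], and in rank two up to step four [11]. It is also known for analytic structures in dimension three [12], for metabelian distributions of rank two [13], and for generic distributions of rank at least three [14]. These results do not cover spin systems. With all one and two qubit Hamiltonians on $n$ qubits, for example, the step is at least $n-1$ and singular curves are abundant.

The value function is semiconcave when there are no singular minimizers [15,16]. A weaker, horizontal form of semiconcavity holds in Carnot groups of step two [17], but can fail in step three [18].

In this article we answer both questions for all driftless systems with Pauli controls and an ellipsoidal bound. The optimal controls are Hölder continuous (Theorem 1). The value function satisfies a horizontal semiconcavity estimate with a Hölder modulus (Theorem 2). Its horizontal gradient exists in the interior of every optimal trajectory, and yields the optimal feedback (Theorem 3).

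The proof cuts a piece out of a curve and repairs the endpoint by small insertions. This method is due to Leonardi and Monti [6] and to Hakavuori and Le Donne [7,19]. The new point is that, for Pauli controls, the repair is much cheaper than the size of the error, along *any* sufficiently long curve. The reason is that Pauli strings give rise to elements with $\operatorname{ad}_S^2=0$, the sandwiches of Kostrikin [20], and conjugation by $\exp(\theta S)$ is affine in $\theta$. Conjugations of this kind are used in the extension technique of Jurdjevic and Kupka [21], and in the work of Marchi [22] and of Le Donne and Moisala [23] on sets with constant normal. To obtain a power rate we work in Robinson's asymptotic field [24].

Section 2 describes the systems. Section 3 proves the repair estimate in the tangent group, and Section 4 derives the regularity theorems. Section 5 treats exact and approximate feedback. Section 6 gives examples, and Section 7 records what remains open.

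## 2. Problem Description

### 2.1. System Description

Let $G$ be a compact connected group of unitary matrices with Lie algebra $\mathfrak g$. Let $\Delta\subset\mathfrak g$ be a subspace that generates $\mathfrak g$, equipped with any inner product. We consider
$$
\dot U=v(t)U,\qquad v(t)\in\Delta,\quad |v(t)|\le1, \tag{1}
$$
with $v$ measurable. Put $\Delta^1=\Delta$ and $\Delta^{j+1}=\Delta^j+[\Delta,\Delta^j]$. The *step* $r$ is the least integer with $\Delta^r=\mathfrak g$. Throughout the paper we assume:

**(S)** The space $\Delta$ is spanned by elements $X$ such that $[X,[X,\Delta^j]]\subset\Delta^{j+1}$ for all $j$.

**Example 1 (Pauli controls).** A Pauli string is a tensor product of the matrices $I,\sigma^x,\sigma^y,\sigma^z$. Let $\Delta$ be spanned by the matrices $iP$, where $P$ runs over any set of nonidentity strings. Two strings commute or anticommute. Hence each $\Delta^j$ is spanned by matrices $iQ$ with $Q$ a string, and
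$$[iP,[iP,iQ]]\in\{0,-4iQ\}.$$
Thus (S) holds. The generated group need not be all of $SU(2^n)$. It is still compact, because the centre of $\mathfrak g$ is also spanned by matrices $iQ$.

**Example 2 (Selective pulses).** Given a connected graph of energy levels, let $\Delta$ be spanned by $E_{ab}-E_{ba}$ and $i(E_{ab}+E_{ba})$ for the edges $ab$. Each $\Delta^j$ is a sum of root planes and a space of diagonal matrices. For a generator $X$, the map $\operatorname{ad}_X^2$ preserves each root plane and sends diagonal matrices into $\Delta^2$. So (S) holds here too.

### 2.2. Problem Formulation

Let $T(U)$ be the minimum time in which (1) steers $U$ to $I$. It is finite, continuous and attained [4], and it is a viscosity solution of
$$
\sup_{|v|\le1}\{-DT(U)\cdot vU\}=1\quad\text{on }G\setminus\{I\}. \tag{2}
$$
The discounted minimum time function of [1] is $(1-e^{-\lambda T})/\lambda$.

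For a trajectory starting at $U_0$, the curve $\gamma(t)=U_0U(t)^{-1}$ satisfies
$$\dot\gamma=\gamma u,\qquad \gamma(0)=I,\qquad u=-v.$$
For any bounded $\Delta$-valued control $u$ we call this curve *horizontal*. We call its final point the *endpoint* of $u$, the number $\int|u|$ the *length*, and the vector $\int u$ the *displacement*.

Minimizing length defines a left invariant distance $d$, and $T(U)=d(I,U)$. Time optimal controls correspond to length minimizers with $|u|=1$ almost everywhere. The letter $C$ denotes real constants that depend only on the system.

## 3. Repairing Endpoints in the Tangent Group

### 3.1. Setup

Choose subspaces $V_j$ with $V_1=\Delta$ and $\Delta^j=\Delta^{j-1}\oplus V_j$. Extend the inner product to $\mathfrak g$ so that they are orthogonal. Let $\mathfrak n$ be the same vector space with the graded bracket: for $X\in V_i$ and $Y\in V_j$, keep only the $V_{i+j}$ component of $[X,Y]$. This is a nilpotent Lie algebra generated by $V_1$.

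We regard $\mathfrak n$ as a group under the Campbell–Hausdorff product. Its identity is $0$, subalgebras are subgroups, and the cosets of an ideal are its additive cosets. Controls have endpoints in $\mathfrak n$ as well, and the $V_1$ component of the endpoint is the displacement. The resulting distance $d_0$ is multiplied by $\lambda$ under the dilation $\delta_\lambda$, which acts as $\lambda^j$ on $V_j$.

We use two standard facts. The first is the ball–box theorem [4]:
$$
d_0(0,Y)\asymp\max_j|Y_j|^{1/j},\qquad d(I,e^Y)\asymp\max_j|Y_j|^{1/j}. \tag{3}
$$
Here $Y_j$ is the $V_j$ component, and the second estimate is for small $Y$.

The second is the Magnus expansion [25]. For a control of small length $\lambda$, the logarithm of its endpoint in $G$ is $\sum_k\Omega_k$. The term $\Omega_k$ is an integral of a fixed multilinear Lie polynomial in $u(t_1),\dots,u(t_k)$, and $|\Omega_k|\le(C\lambda)^k$. The same formula, with the graded bracket, gives the endpoint in $\mathfrak n$ for every length.

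In particular, suppose that $|u|\le1$, that $e\in V_1$ has $|e|\le1$, and that $\int_0^L|u-e|\le\sigma\le1\le L$. Dilating to $L=1$ shows that the endpoint $g\in\mathfrak n$ of $u$ satisfies
$$
|g-Le|\le CL^r\sigma,\qquad d_0(Le,g)\le CL\sigma^{1/r}. \tag{4}
$$

**Lemma 1.** *If two controls of length at most $\lambda$ have the same endpoint in $\mathfrak n$, their endpoints in $G$ are at distance at most $C\lambda^{1+1/r}$.*

*Proof.* We may assume that $\lambda$ is small. Run the first control backwards and then the second forwards. The resulting control has endpoint $0$ in $\mathfrak n$. Its Magnus terms in $G$ therefore satisfy $\Omega_k\in\Delta^k$ and $(\Omega_k)_k=0$. So the $V_j$ component of their sum is $O(\lambda^{j+1})$, and (3) applies. ∎

In the rest of this section all brackets and products are those of $\mathfrak n$.

**Lemma 2.** *The algebra $\mathfrak n$ has a basis $S_1,\dots,S_m$ with $\operatorname{ad}_{S_i}^2=0$, such that the spaces $\mathfrak a_i=\operatorname{span}(S_1,\dots,S_i)$ satisfy $[\mathfrak n,\mathfrak a_i]\subset\mathfrak a_{i-1}$. Each space $[S_i,\mathfrak n]$ is abelian.*

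*Proof.* Call $S$ a sandwich if $\operatorname{ad}_S^2=0$. By (S), sandwiches span $V_1$. For a sandwich $S$ and any $Y$, expanding $\operatorname{ad}_{[S,[S,Y]]}=0$ gives $\operatorname{ad}_S\operatorname{ad}_Y\operatorname{ad}_S=0$. If $S'$ is another sandwich, all four terms of $(\operatorname{ad}_S\operatorname{ad}_{S'}-\operatorname{ad}_{S'}\operatorname{ad}_S)^2$ therefore vanish. So $[S,S']$ is a sandwich.

Hence every $V_j$ has a basis of sandwiches. List these bases in order of decreasing $j$. Finally, $0=\operatorname{ad}_S^2[X,Y]=2[[S,X],[S,Y]]$. ∎

The central estimate is the following.

**Proposition 3.** *There is $p\ge2$ with this property. Let $0<\varepsilon\le1/p$ and $M\ge\varepsilon^{-p}$. Let $\gamma:[0,M]\to\mathfrak n$ be any unit speed horizontal curve from $0$, and let $z\in[\mathfrak n,\mathfrak n]$ satisfy $d_0(0,z)\le1$. Then*
$$d_0(0,z\gamma(M))\le M+\varepsilon .$$

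The triangle inequality gives only $M+1$. The proof occupies the rest of this section.

### 3.2. A Limit Curve

Suppose that the proposition is false. For each integer $\nu\ge2$ choose a counterexample $\varepsilon_\nu,M_\nu,\gamma_\nu,z_\nu$ with $p=\nu$, and let $u_\nu$ be the control of $\gamma_\nu$. Fix a nonprincipal ultrafilter on the indices. Limits, and the words "almost all", refer to it.

For a real sequence $a=(a_\nu)$ put
$$|a|_*=\lim|a_\nu|^{1/\ln(1/\varepsilon_\nu)}.$$
Thus $|a|_*<\infty$ means that, for some $j$, we have $|a_\nu|\le\varepsilon_\nu^{-j}$ for almost all $\nu$. Let $\Bbbk$ be the ring of these sequences modulo those with $|a|_*=0$. This is Robinson's field [24]. It is an ordered field containing $\mathbb R$, and $|\cdot|_*$ is a nontrivial ultrametric absolute value on it. The class $\varepsilon$ of $(\varepsilon_\nu)$ is positive and smaller than every positive real number.

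The field $\Bbbk$ is complete. Indeed, a series whose $j$th term has absolute value less than $|\varepsilon|_*^j$ can be summed termwise, after choosing representatives bounded by $\varepsilon_\nu^j$ for every $\nu$.

We now extend scalars to $\Bbbk$, keeping the names $\mathfrak n,V_j,\mathfrak a_i$. The Euclidean norm, the product and $d_0$ extend through representatives, with values in $\Bbbk$ or $\mathfrak n$. This is well defined because the product is polynomial and (3) holds. Nonstrict inequalities are preserved. A set is *bounded* if its norms are bounded by one element of $\Bbbk$, or equivalently if it is bounded for $|\cdot|_*$.

Let $z$ be the class of $(z_\nu)$. For $t\ge0$ in $\Bbbk$, let $\gamma(t)$ be the class of $(\gamma_\nu(t_\nu))$. This is well defined: $t_\nu\le M_\nu$ for almost all $\nu$, and $\gamma_\nu$ and its derivative grow at most polynomially, uniformly in $\nu$. Integrals involving $u$ are defined through representatives in the same way.

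The curve $\gamma$ is bounded on bounded intervals, and $d_0(\gamma(s),\gamma(t))\le|t-s|$. By the triangle inequality, the failure of the proposition gives
$$
d_0(0,z\gamma(t))\ge t+\varepsilon\qquad\text{for all }t\ge0\text{ in }\Bbbk. \tag{5}
$$

Choose a subalgebra $\mathfrak h\subset\mathfrak n$ of least dimension for which we can write
$$
\gamma(t)=\kappa(t)\,\omega(t),\qquad\kappa(t)\in\mathfrak h,\qquad\{\omega(t):t\ge0\}\text{ bounded}. \tag{6}
$$
The choice $\mathfrak h=\mathfrak n$ shows that one exists. No regularity of $\kappa$ or $\omega$ is required.

**Lemma 4.** *Let $X\in\mathfrak h$, and let $s\ge0$ and $\eta>0$ be in $\Bbbk$. There are finitely many times $s=t_0\le\dots\le t_q$ and scalars $|\theta_j|\le\eta$ with*
$$X\equiv\sum_j\theta_j\big(\kappa(t_j)-\kappa(t_{j-1})\big)\pmod{[\mathfrak h,\mathfrak h]}.$$

*Proof.* Put $E=\mathfrak h/[\mathfrak h,\mathfrak h]$, and let $\Sigma\subset E$ consist of the classes of $\kappa(t)-\kappa(s)$ for $t\ge s$.

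No nonzero linear functional $\varphi$ on $E$ is bounded on $\Sigma$. Otherwise $\varphi(\kappa(t))$ would be bounded for all $t\ge0$. Choose $X_0\in\mathfrak h$ with $\varphi(X_0)=1$. Since $\varphi$ is a group homomorphism on $\mathfrak h$, we could factor $\kappa(t)$ as an element of $\ker\varphi$ times the bounded element $\varphi(\kappa(t))X_0$. This contradicts the minimality of $\mathfrak h$.

In particular $\Sigma$ spans $E$. Define a seminorm on $E$ by
$$\|x\|_\Sigma=\inf\Big\{\max_j|c_j|_*:\ x=\sum_jc_jx_j,\ x_j\in\Sigma\Big\},$$
where the sums are finite. It induces a norm on the quotient of $E$ by its null space. Over a complete valued field all norms on a finite dimensional space are equivalent [26, Ch. XII]. So every functional on this quotient is bounded on $\Sigma$, and the quotient must be zero.

Thus $X\equiv\sum_jc_j(\kappa(t_j)-\kappa(s))$ with all $|c_j|_*$ as small as we wish. Order the times and put $\theta_j=\sum_{i\ge j}c_i$. The ultrametric inequality keeps these coefficients small. ∎

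### 3.3. Errors That Can Be Repaired by Small Insertions

Call $g\in\mathfrak n$ *free* if, for every $s\ge0$, it can be written as
$$
g=\prod_{j=1}^q\gamma(t_j)\,a_j\,\gamma(t_j)^{-1},\qquad s\le t_1\le\dots\le t_q,\quad|a_j|\le\varepsilon^{2r}. \tag{7}
$$
Here $q$ is an ordinary integer, and the factors are ordered from left to right. A product of free elements is free, since the second factor can be represented at later times than the first.

**Lemma 5.** *Every element of the ideal $\mathfrak b$ of $\mathfrak n$ generated by $[\mathfrak h,\mathfrak n]$ is free.*

*Proof.* Let $\mathfrak b_i$ be the ideal **of $\mathfrak a_i$** generated by $[\mathfrak h,\mathfrak a_i]$. Then $\mathfrak b_0=0$ and $\mathfrak b_m=\mathfrak b$. Assume that all elements of $\mathfrak b_{i-1}$ are free, and write $\mathfrak a=\mathfrak a_{i-1}$ and $S=S_i$.

The space $\mathfrak b_{i-1}$ is an ideal of the subalgebra $\mathfrak h+\mathfrak a$. Congruences in this proof are modulo this ideal. In the quotient, $\mathfrak h$ commutes with $\mathfrak a$. Since $[S,\mathfrak h]\subset\mathfrak a$, the Jacobi identity gives $[S,[\mathfrak h,\mathfrak h]]\equiv0$.

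Let $a\in\mathfrak a$ and $\theta\in\Bbbk$, and let $c$ be the group product of $a$ and $\theta S$. Because $\operatorname{ad}_S^2=0$, every $X\in\mathfrak h$ satisfies
$$cXc^{-1}=\operatorname{Ad}_a\big(X+\theta[S,X]\big)\equiv X+\theta\operatorname{Ad}_a[S,X].$$
For $t\le t'$, take $X=\kappa(t)^{-1}\kappa(t')$. Multiply by $\kappa(t)$ on the left and by $\kappa(t')^{-1}$ on the right. This gives
$$
\big(\kappa(t)c\,\kappa(t)^{-1}\big)\big(\kappa(t')c^{-1}\kappa(t')^{-1}\big)\equiv\theta\operatorname{Ad}_a[S,\kappa(t')-\kappa(t)]. \tag{8}
$$

By (6), $\kappa c\kappa^{-1}=\gamma(\omega^{-1}c\,\omega)\gamma^{-1}$. As $\omega$ is bounded, there is $\eta>0$, independent of the times, such that the left side of (8) has the form (7) whenever $|a|,|\theta|\le\eta$.

Fix such an $a$, an element $X\in\mathfrak h$ and a starting time $s$. Multiply the identities (8) over the consecutive intervals supplied by Lemma 4. Their right sides commute, by Lemma 2. We obtain a product of the form (7) that is congruent to $\operatorname{Ad}_a[S,X]$. The discrepancy lies in $\mathfrak b_{i-1}$, and by induction it can be removed at later times. Hence
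$$
\operatorname{Ad}_a[S,X]\ \text{ is free for all }X\in\mathfrak h\text{ and all }a\in\mathfrak a\text{ with }|a|\le\eta. \tag{9}
$$

The map $a\mapsto\operatorname{Ad}_a$ is polynomial, so the span of the elements (9) is unchanged if $a$ runs over all of $\mathfrak a$. Together with $\mathfrak b_{i-1}$, they therefore span the ideal $\mathfrak c$ of $\mathfrak a$ generated by $[\mathfrak h,\mathfrak a]$ and $[S,\mathfrak h]$.

These spanning elements form a union of lines through $0$. In a nilpotent Lie algebra of characteristic zero, the group generated by a family of such lines is the subalgebra that they generate. So every element of $\mathfrak c$ is free.

It remains to see that $\mathfrak c=\mathfrak b_i$, that is, $[S,\mathfrak c]\subset\mathfrak c$. As $\operatorname{ad}_S$ is a derivation of $\mathfrak a$, it suffices to check the generators. For $X\in\mathfrak h$ and $Y\in\mathfrak a$,
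$$[S,[S,X]]=0,\qquad[S,[X,Y]]=[[S,X],Y]+[X,[S,Y]]\in\mathfrak c .$$
This completes the induction. ∎

We can now strengthen (5) to
$$
d_0(0,g)\ge t+\varepsilon/2\qquad\text{whenever }g\equiv z\gamma(t)\pmod{\mathfrak b}. \tag{10}
$$
Indeed, write $g=g_1\gamma(t)$. Represent $g_1^{-1}z\in\mathfrak b$ in the form (7) with $s=t$. Then
$$z\gamma(t_q)=g\,\big(\gamma(t)^{-1}\gamma(t_1)\big)a_1\big(\gamma(t_1)^{-1}\gamma(t_2)\big)a_2\cdots a_q .$$
By (3) and (5),
$$t_q+\varepsilon\le d_0(0,g)+(t_q-t)+qC\varepsilon^2.$$
Since $qC$ is a real number, $qC\varepsilon^2\le\varepsilon/2$. This proves (10).

### 3.4. The Remaining Errors

Modulo $\mathfrak b$ the algebra $\mathfrak h$ is central. We show that $\gamma$ has long, nearly straight pieces in central directions, and then spread the remaining repair over one of them.

Let $\Pi$ be a linear projection of $\mathfrak n$ with kernel $\mathfrak b$ that fixes $V_1$ and preserves $[\mathfrak n,\mathfrak n]$. The letter $D$ denotes elements of $\Bbbk$, at least $1$, which do not depend on the parameters $s,t,L,\sigma$ below.

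**Lemma 6.** *For all $L\ge1$ and $\sigma>0$ in $\Bbbk$, there are $s\ge0$ and $e\in V_1\cap(\mathfrak h+\mathfrak b)$ with $|e|\le1$ and*
$$\int_s^{s+L}|u-e|\le\sigma .$$

*Proof.* We first show that $\Pi\gamma$ grows at most linearly. In exponential coordinates,
$$\dot\gamma_\nu=F(\operatorname{ad}_{\gamma_\nu})u_\nu,\qquad F(\zeta)=\frac{\zeta}{1-\exp(-\zeta)}.$$
By nilpotency $F$ acts as a polynomial. By (6), $\Pi F(\operatorname{ad}_{\gamma(t)})=\Pi F(\operatorname{ad}_{\omega(t)})$, which has norm at most $D$.

Choose real representatives $\Pi_\nu$ of $\Pi$. The maxima of $\|\Pi_\nu F(\operatorname{ad}_{\gamma_\nu})\|$ on $[0,t_\nu]$ are attained at times that define an element of $\Bbbk$. Hence the class of these maxima is at most $D$. Integrating for each $\nu$ gives $|\Pi\gamma(t)|\le Dt$.

Write $\Pi\gamma(t)=te+y$, where $e=t^{-1}\int_0^tu$ and $y\in[\mathfrak n,\mathfrak n]$. For $t\ge D$ we have $|\delta_{1/t}y|\le D/t$. Apply (10) to $g=z\,\Pi\gamma(t)$. Dilation and (3) give
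$$t\le1+d_0(0,te+y)\le1+t|e|+Ct(D/t)^{1/r}.$$
So $1-|e|$ is smaller than any prescribed positive element of $\Bbbk$ when $t$ is large.

Now $t^{-1}\int_0^t|u-e|^2=1-|e|^2$. For $t\ge2L$, averaging over disjoint intervals, for each $\nu$, gives an interval of length $L$ on which
$$\int|u-e|\le2L(1-|e|^2)^{1/2}.$$
This proves the lemma apart from the condition $e\in\mathfrak h+\mathfrak b$.

Apply what we have proved with a length $L'\ge L$ and the tolerance $(L')^{-r}$. By (4), the vector $L'e$ is within $C$ of $\gamma(s)^{-1}\gamma(s+L')$. By (6), it is therefore within $D$ of $\mathfrak h+\mathfrak b$, with $D$ independent of $L'$.

Let $e_0$ be the orthogonal projection of $e$ onto the kernel of the fixed linear map $V_1\to\mathfrak n/(\mathfrak h+\mathfrak b)$. Then $|e_0|\le1$ and $|e-e_0|\le D/L'$. Hence
$$\int_s^{s+L}|u-e_0|\le(L')^{-r}+DL/L',$$
which is at most $\sigma$ for large $L'$. ∎

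*Proof of Proposition 3.* Let $L\ge1\ge\sigma>0$, and take $s$ and $e$ from Lemma 6. Put
$$z'=\Pi\big(\gamma(s)^{-1}z\gamma(s)\big)=\Pi\big(\omega(s)^{-1}z\,\omega(s)\big).$$
Then $z'\in[\mathfrak n,\mathfrak n]$ and $d_0(0,z')\le D$. Choose representatives $z'_\nu$ with zero $V_1$ component. Let $w_\nu$ be a shortest control with endpoint $z'_\nu$, run at constant speed on $[0,L_\nu]$. Then $\int w=0$ and $\int|w|^2\le D^2/L$. So the control $e+w$ has length
$$\int_0^L|e+w|\le\frac12\int_0^L\big(1+|e+w|^2\big)\le L+\frac{D^2}{2L}.$$

Expand the Magnus formula for $e+w$ multilinearly. Every term of degree at least two that contains $e$ is a $\Bbbk$-linear combination of iterated brackets containing $e$, and so lies in $\mathfrak b$. Therefore the endpoint of $e+w$ is congruent modulo $\mathfrak b$ to the product $z'\cdot(Le)$.

Follow $\gamma$ up to time $s$ and then use $e+w$. Finish with a shortest control whose endpoint is $(Le)^{-1}\gamma(s)^{-1}\gamma(s+L)$. The resulting point $g$ is congruent to $z\gamma(s+L)$, and by (4),
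$$d_0(0,g)\le s+L+\frac{D^2}{2L}+CL\sigma^{1/r}.$$
Choose $L=4D^2/\varepsilon$, and then choose $\sigma$ so that the last term is at most $\varepsilon/8$. This contradicts (10). ∎

## 4. Regularity of the Optimal Controls and the Value Function

We return to real scalars and to the group $G$. Put
$$\beta=\frac1{r+p(r+1)},\qquad\alpha=\frac{\beta}{2+\beta}.$$

**Lemma 7.** *Let $\gamma$ be a unit speed horizontal curve from $I$ of length $\ell$, where $0<\ell\le\max T$. Let $Z\in G$ be the endpoint of a control with zero displacement and length at most $\theta$. Then*
$$d(I,Z\gamma(\ell))\le\ell+C\theta(\theta/\ell)^\beta .$$

*Proof.* We may take $\theta>0$. Put $\varepsilon=(\theta/\ell)^\beta$. If $\varepsilon>1/p$, the triangle inequality suffices. Otherwise put $M=\varepsilon^{-p}$, so that $M\theta\le\ell$.

Consider the control for $Z$ followed by the control of $\gamma$ on $[0,M\theta]$. Proposition 3, dilated by $\theta$, gives a control of length at most $(M+\varepsilon)\theta$ with the same endpoint in $\mathfrak n$. By Lemma 1, the two endpoints in $G$ are at distance at most
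$$C(M\theta)^{1+1/r}=C\ell^{1/r}\theta\varepsilon .$$
Close this gap and follow the rest of $\gamma$. ∎

**Theorem 1.** *Assume (S). Every time optimal control $v$ of (1) from a point $U\ne I$ has a representative satisfying*
$$|v(t)-v(s)|\le C\left(\frac{|t-s|}{T(U)}\right)^{\beta/2},\qquad s,t\in[0,T(U)].$$
*In particular, all length minimizers, parametrized by arc length, are of class $C^{1,\beta/2}$ up to their endpoints.*

*Proof.* Let $\gamma$ be the corresponding minimizer, with length $\ell=T(U)$ and control $u=-v$. Let $J=[a,b]$ have length $\theta\le\ell/3$. Reversing the curve if necessary, assume that $\ell-b\ge\ell/3$.

Put $x=\int_Ju$. The element $Z=e^{-x}\gamma(a)^{-1}\gamma(b)$ is the endpoint of a control with zero displacement and length at most $2\theta$. Moreover,
$$\gamma(a)^{-1}\gamma(\ell)=e^x\,Z\,\gamma(b)^{-1}\gamma(\ell).$$
Minimality and Lemma 7 give
$$\ell-a\le|x|+(\ell-b)+C\theta(\theta/\ell)^\beta .$$
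Thus the mean $u_J=x/\theta$ satisfies $1-|u_J|\le C(\theta/\ell)^\beta$. Since $|u|=1$,
$$\frac1{|J|}\int_J|u-u_J|^2=1-|u_J|^2\le C(|J|/\ell)^\beta .$$
For longer intervals this bound is trivial.

The means over an interval $J$ and over a subinterval of half its length therefore differ by at most $C(|J|/\ell)^{\beta/2}$. Summing over nested intervals, as in Campanato's criterion, gives the stated estimate at all pairs of Lebesgue points. It extends by continuity. ∎

From now on optimal controls are taken continuous. For $U\ne I$, let $\mathcal V(U)$ be the set of their initial values $v(0)$. It consists of unit vectors.

If $U_j\to U$ and $v_j\in\mathcal V(U_j)$, then every limit point of $(v_j)$ lies in $\mathcal V(U)$. Indeed, rescale the optimal controls to a common interval. By Theorem 1 a subsequence converges uniformly, and the limit is optimal because $T$ is continuous. In particular $\mathcal V(U)$ is compact.

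For $W\in G$, let $\pi(W)$ be the projection of $W-I$ onto $\Delta$ with respect to the real Hilbert–Schmidt product. If $W$ is the endpoint of a control of length $\theta$ and displacement $x$, then
$$
\pi(W)=x+O(\theta^2). \tag{11}
$$

**Theorem 2.** *Assume (S), and let $U\neq I$.*

*(a) For every $v\in\mathcal V(U)$ and every $W\in G$,*
$$T(WU)\le T(U)-\langle v,\pi(W)\rangle+C\,\frac{T(W)^{1+\alpha}}{T(U)^\alpha}.$$

*(b) As $W\to I$,*
$$T(WU)=T(U)-\max_{v\in\mathcal V(U)}\langle v,\pi(W)\rangle+o(T(W)).$$

*(c) If $r\ge2$, then $T$ is locally Hölder on $G\setminus\{I\}$, in the matrix norm, with exponent $(1+\alpha)/r$.*

By (3), the best Hölder exponent at $I$ itself is $1/r$.

*Proof.* (a) Put $\ell=T(U)$ and $\theta=T(W)$, and assume $\theta>0$. Define
$$\tau=\ell(\theta/\ell)^{2/(2+\beta)}.$$
If $\tau>\ell/2$, then $\theta/\ell$ is bounded below, and the claim follows from $T(WU)\le\ell+\theta$. Otherwise $\theta\le\tau\le\ell/2$.

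Let $\gamma$ be a minimizer from $I$ to $U$ with $u(0)=-v$. Let $x$ be the displacement of a shortest control with endpoint $W$, and put $y=\int_0^\tau u$. The element $Z=e^{-(x+y)}W\gamma(\tau)$ is the endpoint of a control with zero displacement and length at most $4\tau$. Since $WU=e^{x+y}Z\gamma(\tau)^{-1}\gamma(\ell)$, Lemma 7 gives
$$T(WU)\le|x+y|+\ell-\tau+C\tau(\tau/\ell)^\beta .$$
Using $|x|\le\theta$, $|y|\le\tau$ and Theorem 1, we get
$$|x+y|\le\tau+\frac{\langle x,y\rangle}{\tau}+\frac{\theta^2}{2\tau}\le\tau-\langle v,x\rangle+C\theta(\tau/\ell)^{\beta/2}+\frac{\theta^2}{2\tau}.$$
The three quantities $\tau(\tau/\ell)^\beta$, $\theta(\tau/\ell)^{\beta/2}$ and $\theta^2/\tau$ all equal $\theta(\theta/\ell)^\alpha$. By (11), replacing $x$ by $\pi(W)$ adds an error of at most the same order.

(b) The upper bound follows from (a). For the lower bound, apply (a) at the point $WU$, with the increment $W^{-1}$ and some $v'\in\mathcal V(WU)$. Since $\pi(W^{-1})=-\pi(W)+O(T(W)^2)$,
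$$T(WU)\ge T(U)-\langle v',\pi(W)\rangle-o(T(W)).$$
The distance from $v'$ to $\mathcal V(U)$ tends to zero, and $|\pi(W)|\le CT(W)$. This proves (b).

(c) Apply (a) with $W=U'U^{-1}$. We have $|\pi(W)|\le C\|U'-U\|$ and, by (3), $T(W)\le C\|U'-U\|^{1/r}$. Then exchange $U$ and $U'$. ∎

## 5. Optimal Feedback from the Viscosity Solution

We say that $T$ has *horizontal gradient* $\nabla T(U)\in\Delta$ if
$$T(WU)=T(U)+\langle\nabla T(U),\pi(W)\rangle+o(T(W))\qquad\text{as }W\to I.$$
This implies that the derivative of $T$ along each vector field $vU$ is $\langle\nabla T(U),v\rangle$. These are the only derivatives that occur in (2), which becomes $|\nabla T|=1$.

**Theorem 3.** *Assume (S). At a point $U\ne I$, the horizontal gradient exists if and only if $\mathcal V(U)$ has a single element $v$, and then $\nabla T(U)=-v$.*

*A trajectory of (1) that first reaches $I$ at time $\ell$ is time optimal if and only if, for almost every $t$, the gradient exists at $U(t)$ and*
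$$
v(t)=-\nabla T(U(t)). \tag{12}
$$
*In that case (2) and (12) hold at every time $t\in(0,\ell)$.*

*Proof.* If $\mathcal V(U)$ is a single point, use Theorem 2(b). Conversely, suppose that the gradient exists. Taking $W=e^{sY}$ with $Y\in\Delta$ shows that $Y\mapsto\max_{v\in\mathcal V(U)}\langle v,Y\rangle$ is linear. So $\mathcal V(U)$ is a single point.

Let the trajectory be optimal, and let $0<t<\ell$. Any optimal control from $U(t)$, appended to $v|_{[0,t]}$, gives an optimal control from $U(0)$. By Theorem 1 it has no jump at $t$. Hence $\mathcal V(U(t))=\{v(t)\}$, which gives (2) and (12).Conversely, suppose that (12) holds almost everywhere. The function $t\mapsto T(U(t))$ is Lipschitz. At almost every Lebesgue point of $v$, (11) shows that its derivative is $\langle\nabla T,v\rangle=-1$. Thus $T(U(0))=\ell$. ∎

A numerical method supplies only a uniform approximation of $T$. The next result shows that this is enough to produce a nearly optimal feedback with constant pulses.

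**Corollary 8.** *Assume (S). Let $0<\tau\le1$, and let $\widetilde T$ be continuous with $\sup|\widetilde T-T|\le\tau^{1+\alpha}$. From any $U_0$, define $U_{j+1}=e^{\tau v_j}U_j$, where $v_j$ minimizes $\widetilde T(e^{\tau v}U_j)$ over $|v|\le1$. Then there is $k$ with*
$$T(U_k)\le C\tau,\qquad k\tau\le T(U_0)+C\tau^\alpha .$$

*Proof.* Write $T_j=T(U_j)$. If $U_j\ne I$, compare $v_j$ with an element of $\mathcal V(U_j)$. By Theorem 2(a), (11) and the boundedness of $T$,
$$T_{j+1}\le T_j-\tau(1-\mu_j),\qquad\mu_j=C(\tau/T_j)^\alpha .$$
Let $k$ be the first index with $U_k=I$ or $\mu_k>1/2$. It exists because $T_j$ decreases by at least $\tau/2$ at each earlier step. Clearly $T_k\le C\tau$.

For $j<k$ we have $\tau\le(T_j-T_{j+1})(1+2\mu_j)$. Summing gives
$$k\tau\le T_0+C\tau^\alpha\int_0^{T_0}s^{-\alpha}\,ds,$$
and the integral is bounded. ∎

## 6. Examples

**Example 3 (The maximum principle does not give continuity).** Take all one and two qubit Hamiltonians on $n\ge6$ qubits. The string $\sigma_3^z\sigma_4^z\sigma_5^z\sigma_6^z$ commutes with every trajectory from $I$ that acts only on qubits 1 and 2. It is orthogonal to $\Delta^2$, which contains only strings on at most three qubits. Hence *every* measurable control on these two qubits satisfies the maximum principle in abnormal form, together with the Goh condition [4].

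**Example 4 (Ordinary differentiability can fail).** Combine one fully controlled qubit with an uncoupled Pauli system of step $r\ge3$, using the orthogonal sum of the inner products. Near the identity,
$$T(U_1\otimes U_2)^2=T_1(U_1)^2+T_2(U_2)^2 .$$
Fix $U_1\ne I$ near $I$, and take $Y$ in the Lie algebra of the second system but outside $\Delta^{r-1}$. By (3),
$$T(U_1\otimes e^{sY})-T(U_1\otimes I)\asymp|s|^{2/r}.$$
So $T$ fails to be Lipschitz along an entire optimal trajectory. The horizontal gradient in Theorem 3 cannot be replaced by the ordinary differential. The exponent in Theorem 2(c) cannot in general exceed $2/r$.

For one family of unbounded step, a separate argument gives more than Theorem 1.

**Proposition 9.** *Let $\Delta$ be spanned by the Ising chain controls $i\sigma_j^z$, $1\le j\le n$, and $i\sigma_j^x\sigma_{j+1}^x$, $1\le j<n$, with any inner product. Then every time optimal control is real analytic.*

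*Proof.* The Jordan–Wigner transformation gives a covering $G\to SO(2n)$ that takes $\Delta$ onto the tridiagonal skew matrices. The step is $2n-1$. It suffices to consider a short minimizer from $I$ in $SO(2n)$.

Factor $\gamma=LR$, with $L$ unit lower triangular and $R$ upper triangular. The map $\gamma\mapsto L$ is an analytic chart near $I$. The strictly lower part of the identity $L^{-1}\dot L+\dot RR^{-1}=RuR^{-1}$ gives
$$\dot L=L\sum_jw_jE_{j+1,j},\qquad w_j=u_{j+1,j}\,R_{j+1,j+1}/R_{jj}.$$
The minimizer minimizes the energy $\int Q(L,w)\,dt$, where $Q$ is analytic and is a positive definite quadratic form in $w$.

Each entry of $L$ is an iterated integral in which every $w_j$ occurs at most once. So the endpoint constraint is affine in $w_j$ when the other controls are fixed. For an affine constraint of finite rank, the Lagrange multiplier rule holds in normal form. Put
$$H(L,p,w)=\operatorname{tr}\Big(p^{\mathsf T}L\sum_kw_kE_{k+1,k}\Big)-Q(L,w).$$
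For each $j$ there is thus a costate $p^{(j)}$ with
$$\dot p^{(j)}=-\partial_LH(L,p^{(j)},w),\qquad\partial_{w_j}H(L,p^{(j)},w)=0 .$$
Since $Q$ is positive definite, the second set of equations determines $w$ as an analytic function of $L$ and all the $p^{(j)}$. These variables therefore solve a closed analytic differential equation, and $w$ is analytic. ∎

## 7. Conclusion

For driftless spin systems with Pauli controls and an ellipsoidal bound, singular trajectories obstruct neither the continuity of the optimal control nor its recovery from the value function. Away from the target, the horizontal gradient fails to exist only where two optimal controls start in different directions.

The argument has limits. It proceeds by contradiction and gives no value for $p$, and hence none for $\alpha$ or $\beta$. Beyond Proposition 9, we have not proved that optimal controls are smooth, and we have not proved that they satisfy the normal geodesic equation. The proof uses the Euclidean norm in Section 3.4 and in Theorems 1 and 2. It therefore covers the type of bound used in the simulation of [1], but not the hypercube bound also considered there. Systems with drift remain to be treated.
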